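# How Much Do IID Cells Help? Latency Limits of High-Dimensional Non-Convex Federated Learning With Multiple Edge Servers

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study federated learning with $K$ clients and several edge servers that cooperate through overlapping cells, a cloud server, or both. The goal is an $\epsilon$-stationary point of a $\beta$-smooth non-convex loss with initial gap $\Delta$. Gradient descent needs about $N=\beta\Delta/\epsilon^2$ synchronizations, and cells holding random shares of the clients are expected to need far fewer. We prove that, in high dimension, this saving disappears once $N$ exceeds $K$ by a polylogarithmic factor. There is one distribution of losses on which every randomized first-order algorithm with $Q$ queries needs time $\tilde\Omega(N\min\{S\,t_{\rm edge},t_{\rm cloud}\})$, for *every* placement of the clients. Here $S$ is the hop distance between two constant fractions of the clients, and the dimension is polynomial in $Q$, $K$ and $N$. The bound is tight up to logarithms when $S$ is comparable to the diameter. Under mean-square smoothness, for boundedly many such cells with randomly placed clients and $N\ge\tilde\Omega(\sqrt K)$, the optimal number of synchronizations is $\tilde\Theta(\min\{N,N^2/K\})$. The proof builds a smooth loss that infers the placement from the algorithm's own iterates.

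***Index Terms*—** Federated learning, edge server, non-convex optimization, lower bound.

## I. Introduction

Federated learning (FL) [1] trains a model on data that stay at the clients, and communication often dominates its running time. An edge server (ES) responds quickly but reaches few clients, so several ESs must cooperate. In hierarchical FL [2], they synchronize occasionally through a slow cloud server. In FedMes, proposed by Han, Choi, Park and Moon [3], clients in overlapping cells relay the models instead. The analysis in [3] treats three cells and strongly convex losses, while most of its experiments train neural networks. This raises a basic question: for non-convex losses, how fast can *any* scheme train in such a system?

If an adversary decides which cell receives which data, known constructions force synchronization at almost every gradient step. The more hopeful case is the one called (client non-IID, cell IID) in [3]. The clients differ, but each cell holds a random share of them and resembles the whole system. A cell should then be able to work alone for long periods. This is true for convex losses. We show that for high-dimensional non-convex losses the benefit is exhausted after about $K$ gradient steps.

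### A. Main Contributions

We allow unlimited messages, shared randomness and $Q$ gradient queries in total. The hard losses have dimension polynomial in $QKN$, and tildes hide powers of $\log(QKN)$.

- **No placement helps at high accuracy.** For $\beta$-smooth client losses and $N\ge\tilde\Omega(K)$, training takes time $\tilde\Omega(N\min\{S\,t_{\rm edge},t_{\rm cloud}\})$ (Theorem 1). The distribution of the losses is independent of the network and of the placement.
- **The value of IID cells.** Under mean-square smoothness and for $N\ge\tilde\Omega(\sqrt K)$, the same bound holds with $\min\{N,N^2/K\}$ in place of $N$ (Theorem 2). It is attained up to logarithms for random placement in boundedly many cells with $S$ comparable to the diameter (Corollary 1).
- **Adaptive adversaries inside a fixed smooth loss.** Consider any strategy that repeatedly requests a client from a large set and observes which one is chosen. We turn it into smooth losses on which a successful algorithm must play against that strategy (Lemma 2).

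### B. Related Works

Multi-server FL with overlapping cells is developed further in [4], [5], with non-convex upper bounds in [4]. Communication lower bounds for convex [6], [7] and non-convex [8], [9] problems split a chain function between distant machines; the standard non-convex chain is that of [10]. These arguments depend on the placement, since random placement puts both parts of the chain close together.

For convex losses, random data reduce communication by a power of the number of samples per machine [11]–[13], and [12] also gives a lower bound for random partitions. Jin, Karmarkar, Sidford and Wang [14] show that one sample can be reused throughout a convex optimization, so the saving persists in long runs. For non-convex losses, Hessian dissimilarity $\delta$ permits about $\delta\Delta/\epsilon^2$ rounds [15], [16]. For a few random cells, concentration at a fixed point suggests $\delta\approx\beta/\sqrt K$, hence $N/\sqrt K$ rounds. Our results show that, under mean-square smoothness, the dimension-free answer is the square of this quantity, capped at $N$. We know of no earlier $\tilde\Omega(N)$ round bound for randomly partitioned non-convex problems.

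Several ingredients have earlier sources. Identifying the contributors to an average is the idea of fingerprinting [17], [18]. Losses that record the sample in the iterates of gradient descent appear in [19]. We also use narrow descent channels in the spirit of [20], Fourier features [21], weighted majority [22] in a game resembling the cut-matching game [23], and an oracle model in the style of [24]. Our upper bound adapts the SARAH/SPIDER estimator [25], [26]. The new step is to make tracing compatible with smoothness and effective against every algorithm.

### C. Organization

Section II gives the model and Section III the construction. Section IV states the results, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

### A. Background: Federated Learning

Client $k\in[K]$ has a loss $F_k:\mathbb R^d\to\mathbb R$, and the global loss is $F=\frac1K\sum_kF_k$. An algorithm *succeeds* if its output $\hat w$ satisfies $\|\nabla F(\hat w)\|\le\epsilon$. A client may also stand for a single training sample, which covers distributed training on a shuffled dataset.

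### B. Problem Setup: Multiple ESs With Overlapping Areas

A *layout* specifies which of $L$ ESs cover each of $K$ client positions, with every position covered. A *placement* assigns the $K$ losses to these positions. It is *random* if it is a uniform permutation.

Two ESs are adjacent if they cover a common client. Let $\operatorname{dist}$ be the hop distance and $D$ the diameter, both possibly infinite. Time is divided into slots of length $t_{\rm edge}$. A message needs one slot per hop, or $t_c=t_{\rm cloud}/t_{\rm edge}\in\{1,2,\dots,\infty\}$ slots through the cloud.

A *query* to client $k$ at $w$ returns $F_k(w)$ and $\nabla F_k(w)$. In each slot $0,\dots,T$, an ES may make successive queries to the clients it covers, at no cost in time. A query of ES $i'$ *precedes* a query of ES $i$ in two cases:

- $i=i'$ and it is made earlier;
- $i\ne i'$ and it is made at least $\min\{\operatorname{dist}(i,i'),t_c\}$ slots earlier.

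This relation is transitive. Each decision to query may depend arbitrarily on the preceding answers, the layout, the placement and shared random bits. The output may depend on all answers, and we count it as a final query. An algorithm has *budget* $Q$ if it makes at most $Q$ queries, whatever answers it receives. Cloud-based FL, hierarchical FL and FedMes fit this model.

Fix $p\in(0,1/2]$. The *separation* $S$ is the largest $s$ for which there are sets $X,Y$ of at least $pK$ clients each, such that every ES covering a client of $X$ is at distance at least $s$ from every ES covering a client of $Y$. It depends only on the layout. Large chains, rings and grids with evenly spread clients have $S=\Theta(D)$ for $p=1/4$.

## III. Proposed Construction

### A. Overview

A *request tree* $\mathcal T$ of depth $n$ and degree $a$ has sequences of clients as its vertices. The root is the empty sequence. A vertex $h$ of length less than $n$ has a set $A(h)$ of $a$ clients, and its children are $(h,k)$ for $k\in A(h)$. We write $\mathcal T_t$ for level $t$.

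The loss has one stage per level. At vertex $h$, each client $k\in A(h)$ supplies a descent direction $U_h+V_{(h,k)}$. The shared part $U_h$ keeps the global gradient large, and the private part marks the iterate. The next stage reads the strongest mark and continues from the corresponding child.

The marks can be tiny, so reading them directly would destroy smoothness. We therefore insert an *amplifier*, which makes the algorithm commit to its iterate at polynomial precision while costing only logarithmic factors.

### B. Description of the Losses

Put $B=1000\,QKn$, $m=B^6$ and $J=\lceil20\log_2B\rceil$. Note that $\ln|\mathcal T|\le nK\le B/1000$. Let $\psi$ be a smooth step that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\psi'>0$ in between.

*1) Hidden variables:* Draw independent vectors $U_h,V_e\sim\mathcal N(0,I_m/m)$ and independent exponential offsets $\rho_e$ of mean $B^{-3}$. Set
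$$G_{(h,k)}=U_h+V_{(h,k)}.$$
Let $\mathcal E$ be the event that all $\rho_e\le B^{-2}$ and that, for all $e,e'$ on a common level $t\ge1$,
$$\big|\langle G_e,G_{e'}\rangle-\mathbf 1[e=e']-\mathbf 1[e,e'\text{ have the same parent}]\big|\le B^{-2}.\tag{1}$$

*2) Verifier:* For $1\le t\le n$, define
$$P_t=\{z:\langle z,G_e\rangle\le 1/B\ \ \forall e\in\mathcal T_t\},\qquad \varphi_t(z)=\|z\|^2-2v_t(z)+\tfrac34,\tag{2}$$
where $v_t(z)$ is the Euclidean distance from $z$ to $P_t$. Roughly, $\varphi_t(z)\le0$ means that $z$ is near a unit vector in the cone of the $G_e$.

*3) Decoder:* For $1\le t<n$ and $e\in\mathcal T_t$, define
$$\alpha_e(z)=\Big(B^6\big(\langle z,G_e\rangle-\rho_e-\tau_t(z)\big)\Big)_+^{B},\tag{3}$$
where $\tau_t(z)$ is the unique number making $\sum_{e\in\mathcal T_t}\alpha_e=1$. We call $\langle z,G_e\rangle-\rho_e$ the *score* of $e$. Vertices of positive weight have scores in $(\tau_t,\tau_t+B^{-6}]$. On level $0$, the root has weight $1$. For $0\le t<n$, put
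$$H_{t,k}(z)=\frac{K}{a\,\nu_t}\sum_{e\in\mathcal T_t:\,k\in A(e)}\alpha_eG_{(e,k)},\qquad \nu_t^2=\Big(1+\frac1a\Big)\Big(\sum_{e\in\mathcal T_t}\alpha_e^2+\frac1B\Big),\tag{4}$$
and $H_t=\frac1K\sum_kH_{t,k}$.

*4) Amplifier:* Let $\Omega$ be a multiset of at most $(2m)^6$ vectors in $\{\pm1\}^m$ whose uniform distribution has unbiased, 6-wise independent coordinates. Polynomials of degree at most five over a binary field give such a set. Define
$$\Phi(u)=|\Omega|^{-1/2}\big(\cos\langle\omega,u\rangle,\ \sin\langle\omega,u\rangle\big)_{\omega\in\Omega}.$$
A stage has a clock $c\in\mathbb R$, a vector $x\in\mathbb R^m$, and $y=(y^1,\dots,y^J)$ with $y^j\in\mathbb R^{2|\Omega|}$. Let $\theta_j=\psi(c-j)$ and $\lambda=2^{\theta_1+\dots+\theta_J}$. Starting from $z^0=x$, put
$$r^j=y^j-\theta_j\Phi(2^jz^{j-1}),\qquad z^j=z^{j-1}+2^{-j}\theta_j\,\mathrm D\Phi(2^jz^{j-1})^{\top}r^j.\tag{5}$$
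Write $r=(r^1,\dots,r^J)$ and $z=z^J$.

*5) Client losses:* The model is $w=(c_t,x_t,y_t)_{t=1}^n$, and a subscript $t$ refers to stage $t$. With $\chi(q)=1-\psi(256q-1)$, define
$$q_t=\|r_t\|^2+\big(\lambda_t\varphi_t(z_t)\big)_+^2,\qquad b_t=\chi(q_t),\qquad g_t=\psi(c_t-J-1)\,b_t,$$
and $g_0=1$. Let
$$\kappa(c)=\int_0^c(2\psi(s)-1)\,ds,\qquad \gamma(c)=\int_{-\infty}^c2\psi(s+2)\psi(J+3-s)\,ds.$$
Let $\sigma$ be a smooth, 1-Lipschitz radial map with a fixed profile, equal to the identity for $\|x\|\le3$ and of constant norm at most $4$ for $\|x\|\ge4$. Let $M$ be a sufficiently large constant multiple of $J$. The loss of client $k$ is
$$f_k(w)=\sum_{t=1}^n\Big[\tfrac12\|x_t\|^2+\sqrt{1+\|y_t\|^2}+M\big(\kappa(c_t)-\gamma(c_t)b_t\big)-g_{t-1}\big\langle\sigma(x_t),H_{t-1,k}(z_{t-1})\big\rangle\Big].\tag{6}$$
Here $H_{0,k}$ is constant. We write $f=\frac1K\sum_kf_k$. The dimension is polynomial in $B$.

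### C. Latency Analysis

A run *traverses* a leaf $(k_1,\dots,k_n)$ if it contains queries to $k_1,\dots,k_n$, each preceding the next. Let $X,Y$ realize the separation. If a subsequence of a traversed leaf switches between $X$ and $Y$ at least $\ell$ times, then
$$T\ge \ell\min\{S,t_c\}.\tag{7}$$
One tree forces many switches for all pairs $X,Y$ at once.

*Lemma 1:* Let $\mathcal K$ be a set of $K'$ clients and let $n\ge24K'/p$. There is a request tree on $\mathcal K$, of depth $n$ and degree $\lceil pK'/2\rceil$, with the following property. For all disjoint $X,Y\subseteq\mathcal K$ of size at least $pK'$, every leaf has a subsequence with at least $pn/8$ switches between $X$ and $Y$.

*Proof:* Assume that such a pair exists, since otherwise any tree works. For each ordered pair, scan a vertex $h$ greedily for a client of $X$, then one of $Y$, and so on. Give the pair weight $2^{-j}$, where $j$ is the number of clients found.

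Every pair is waiting for a set of at least $pK'$ clients. By averaging, at least $pK'/2$ clients are each awaited by at least a $p/2$ fraction of the total weight. Choose $A(h)$ among them. Passing to any child multiplies the total weight by at most $1-p/4$.

At a leaf, every pair therefore satisfies $2^{-j}\le3^{K'}(1-p/4)^n$. Hence $j-1\ge pn/4-3K'\ge pn/8$. ∎

## IV. Theoretical Results

*Assumption 1:* Each $\nabla F_k$ is $\beta$-Lipschitz.

*Assumption 2:* $\frac1K\sum_k\|\nabla F_k(w)-\nabla F_k(w')\|^2\le\beta^2\|w-w'\|^2$ for all $w,w'$.

*Assumption 3:* $F(0)-\inf F\le\Delta$.

Assumption 1 implies Assumption 2, the mean-square smoothness commonly used in variance reduction. Let $N=\beta\Delta/\epsilon^2\ge1$ and $\Lambda=\ln(3QKN)$. The next lemma is our main tool.

*Lemma 2:* For any request tree, the losses (6), conditioned on $\mathcal E$, have the following properties.

1. Each $\nabla f_k$ is $O(J^3+JK/a)$-Lipschitz, and it is $O(J^3)$-Lipschitz if $k$ does not occur in the tree. Also, $f(0)-\inf f=O(J^2n)$.2. Fix any layout, placement and algorithm with budget $Q$. With probability at least $0.9$, either $\|\nabla f(\hat w)\|>0.01$ or the run traverses a leaf.

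*Proof:* See Appendices A–C. ∎

***Theorem 1:*** There is $C=C(p)$ such that the following holds whenever $N\ge CK\Lambda^5$. There is a distribution of losses satisfying Assumptions 1 and 3, in dimension polynomial in $QKN$, for which, on every layout and under every placement, any algorithm with budget $Q$ and success probability at least $1/2$ needs
$$T\ge\min\{S,t_c\}\cdot\frac{N}{C\Lambda^5}.$$

***Theorem 2:*** With Assumption 2 in place of Assumption 1, the same statement holds whenever $N\ge C\sqrt K\Lambda^5$, with the bound
$$T\ge\min\{S,t_c\}\cdot\frac{\min\{N,\,N^2/K\}}{C\Lambda^{10}}.$$

*Proof:* See Appendix D for both theorems. ∎

By averaging, for each faster algorithm there is a *fixed* family of losses on which it fails with probability above $1/2$ under random placement. We next give the corresponding upper bounds.

*Proposition 1:* Under Assumptions 2 and 3, success probability $3/4$ is achievable with budget $O(KN)$ and $T=O(N\min\{D,t_c\})$ for every placement. For random placement, it is also achievable with the same budget and
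$$T=O\big((1+LN^2/K)\min\{D,t_c\}\big).$$

*Proof:* See Appendix E. ∎

*Corollary 1:* Suppose that $\min\{S,t_c\}=\Omega(\min\{D,t_c\})$, and that $Q$ is polynomial in $KN$ and at least a sufficiently large multiple of it. Consider the optimal number of slots under random placement, in the worst case over losses and dimensions.

1. Under Assumptions 1 and 3, if $N\ge CK\Lambda^5$, it is $\tilde\Theta(N\min\{D,t_c\})$. This is also the value under the worst placement.
2. Under Assumptions 2 and 3, if $L=O(1)$ and $N\ge C\sqrt K\Lambda^5$, it is $\tilde\Theta(\min\{N,N^2/K\}\min\{D,t_c\})$.

Part 1 compares the three architectures of [3] in the worst case at high accuracy. Up to logarithms, overlap relaying is optimal when $Dt_{\rm edge}\le t_{\rm cloud}$, and the cloud is optimal otherwise. Mixing the two or adding local steps gains at most logarithmic factors.

Part 2 applies, for example, to three cells with the proportions $u=20$, $v=10$ used in [3], where $S=D=1$ for $p=2/9$. Proposition 1 also shows that the requirement $N\ge\tilde\Omega(K)$ in Theorem 1 is necessary up to logarithms.

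## V. Conclusion

For high-dimensional non-convex losses, IID cells give a polynomial saving in worst-case latency only while the number of gradient steps is below the number of clients, up to logarithms, on layouts with $S=\Omega(D)$. Beyond that point, a fixed loss can learn the placement and exploit it.

These are worst-case oracle bounds. The dimension is a high-degree polynomial in the query budget, and we make no claim about particular neural networks. For $N<K$, our lower bound uses mean-square smoothness and can differ from the upper bound by a factor $L$. Removing these restrictions remains open.

## Appendix A: Smoothness

Derivatives are measured in operator norm, and $\mathcal E$ is assumed. The first six moments of a Rademacher sum give
$$\|\Phi\|=1,\quad \mathrm D\Phi^\top\Phi=0,\quad \mathrm D\Phi^\top\mathrm D\Phi=I,\quad \langle\Phi,\mathrm D^2\Phi[u,u']\rangle=-\langle u,u'\rangle,$$
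as well as $\|\mathrm D^2\Phi\|\le\sqrt3$ and $\|\mathrm D^3\Phi\|\le\sqrt{15}$.

*Lemma 3:* At every $(c,x,y)$ with $\|r\|<1/8$:

1. $\|z-x\|\le1/8$. The first two derivatives of each $r^j$ are $O(1)$, and those of $z$ are $O(1/\lambda)$.
2. With $c$ fixed, any first-order variation $(\dot r,\dot z)$ is produced by some $(\dot x,\dot y)$ of norm $O(\|\dot r\|+\lambda\|\dot z\|)$.

*Proof:* The bound on $z-x$ follows from (5). Let $j^*=\min\{J,\max\{1,\lfloor c\rfloor\}\}$. Then $\theta_j=1$ for $j<j^*$ and $\theta_j=0$ for $j>j^*$, with vanishing derivatives in both cases. Also $2^{j^*-1}\le\lambda\le2^{j^*}$. For $j>j^*$, we have $r^j=y^j$ and $z^j=z^{j^*}$ to second order, so only $j\le j^*$ needs attention.

Put $Z_j=2^jz^j$. Let $E_j$ be the matrix of the form $\langle r^j,\mathrm D^2\Phi(2Z_{j-1})[\cdot,\cdot]\rangle$, so $\|E_j\|\le1/4$. Since $\mathrm D\Phi^\top\Phi=0$,
$$Z_j=u+\theta_j\,\mathrm D\Phi(u)^\top y^j\qquad\text{at }u=2Z_{j-1}.$$
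The right side has first and second derivatives $O(1)$ in $(u,y^j,c)$, because $\|y^j\|\le9/8$. Its derivative in $u$ is $(1-\theta_j^2)I+\theta_jE_j$, which has norm at most $1/4$ for $j<j^*$. For these $j$,
$$\|\mathrm DZ_j\|\le\tfrac12\|\mathrm DZ_{j-1}\|+O(1),\qquad \|\mathrm D^2Z_j\|\le\tfrac12\|\mathrm D^2Z_{j-1}\|+O\big(1+\|\mathrm DZ_{j-1}\|^2\big).$$
Both sequences stay bounded, and step $j^*$ costs a constant factor. With (5), this proves part 1.

For part 2, treat $(x,r)$ as the independent variables. Then
$$\dot Z_j=2(I+\theta_jE_j)\dot Z_{j-1}+\theta_j\mathrm D\Phi^\top\dot r^j.$$
Solving backward from $\dot Z_{j^*}=2^{j^*}\dot z$ gives $\|\dot Z_{j-1}\|\le\frac23(\|\dot Z_j\|+\|\dot r^j\|)$. Thus $(\dot Z_j)_{j\le j^*}$ has Euclidean norm $O(\|\dot r\|+\lambda\|\dot z\|)$. Take $\dot x=\dot Z_0$ and $\dot y^j=\dot r^j+2\theta_j\mathrm D\Phi\,\dot Z_{j-1}$. ∎

*Gates.* Since $0\in P_t$, we have $v_t(z)\le\|z\|$. On the open set $\{q_t<1/64\}$ we have $\varphi_t(z_t)<1/8$, and therefore
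$$v_t(z_t)>\tfrac14,\qquad \|z_t\|<1.7,\qquad \|x_t\|<2.\tag{8}$$
On this set $\nabla v_t$ is a unit vector with local Lipschitz constant at most $2/v_t$. The first two derivatives of $\lambda$ are $O(\lambda)$. By Lemma 3, $\lambda_t\varphi_t(z_t)$ has gradient $O(1)$ with local Lipschitz constant $O(1)$ wherever it is nonnegative in this set.

It follows that $\|\nabla q_t\|=O(\sqrt J)$ there, with local Lipschitz constant $O(J)$. The function $\chi$ vanishes on $[1/128,\infty)$. Hence the gradients of $b_t$ and $g_t$ are globally bounded by $O(\sqrt J)$ and are $O(J)$-Lipschitz.

*Decoder.* Write $\alpha_e=u_e^B$ with $u_e\in[0,1]$. Hölder's inequality gives $1\le\sum_eu_e^{B-i}\le|\mathcal T|^{i/B}\le2$ for $i=1,2$. Implicit differentiation gives
$$\nabla\tau_t=\frac{\sum_eu_e^{B-1}G_e}{\sum_eu_e^{B-1}},\qquad \|\nabla^2\tau_t\|=O(B^7).$$
Thus $\sum_e\|\nabla\alpha_e\|=O(B^7)$ and $\sum_e\|\nabla^2\alpha_e\|=O(B^{14})$. Since $\nu_t^2\ge1/B$, the first two derivatives of $H_t$ and $(a/K)H_{t,k}$ are $O(B^{17})$. By (1),
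$$\|H_{t,k}\|\le2K/a,\qquad \Big|\nu_t^2\|H_t\|^2-(1+1/a)\sum_e\alpha_e^2\Big|\le B^{-2}.\tag{9}$$
In particular, $\|H_t\|\le1$.

On the support of $g_t$ we have $\lambda_t=2^J\ge B^{20}$. By Lemma 3, the functions $H_t(z_t)$ and $(a/K)H_{t,k}(z_t)$ have first two derivatives $O(1)$ in $w$ there.

*Proof of Lemma 2, part 1.* The clock term in (6) has an $O(J^3)$-Lipschitz gradient, since $M$ and $\gamma$ are $O(J)$. The last term has an $O(JK/a)$-Lipschitz gradient, and it vanishes for clients outside the tree. Each stage occurs in at most two summands, so these bounds hold for the whole sum. Finally, $f(0)\le n$, and each summand of $f$ is at least $-O(J^2)$. ∎

## Appendix B: Absence of Early Stationary Points

Call $w$ *regular* if the following hold for every stage $t$.

- (R1) If $\|z_t\|\le2$, the projection of $z_t$ onto $P_t$ lies on at most $QK$ of the defining hyperplanes.
- (R2) If $t<n$ and $g_t>0$, at most $Q$ of the weights $\alpha_e(z_t)$ are positive.

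*Lemma 4:* On $\mathcal E$, a regular point with $\|\nabla f(w)\|\le0.01$ has $g_t\ge0.99$ for all $t$.

*Proof:* Assume inductively that $g_{t-1}\ge0.99$. We drop the subscript $t$ and put $H=g_{t-1}H_{t-1}(z_{t-1})$.

*Step 1: Light vectors.* Call a vector *light* if it equals $\sum_{e\in\mathcal T_t}\xi_eG_e$ with $\xi_e\ge0$ and $\sum_e\xi_e\le\sqrt{2QK}$. Light vectors form a convex set. By (1) and (2), any light $u,u'$ satisfy
$$\langle u,u'\rangle\ge-0.001,\qquad \langle u,\pi\rangle\le0.002\quad\text{for all }\pi\in P_t.\tag{10}$$
By (R2), the weights on level $t-1$ have $\sum\alpha_e^2\ge1/Q$. So (4) and (9) show that $H$ is light and $0.98\le\|H\|\le1$.

Suppose that $q<1/64$. Let $\pi$ be the projection of $z$ onto $P_t$, and let $\zeta=(z-\pi)/v(z)$. By (R1), the unit vector $\zeta$ is a nonnegative combination of at most $QK$ vectors $G_e$. By (1), its coefficients satisfy $1\ge((QK)^{-1}-B^{-2})(\sum\xi_e)^2$, so $\zeta$ is light. Moreover,
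$$\nabla\varphi(z)=2(z-\zeta),\qquad \|z-\zeta\|^2=\varphi(z)+\tfrac14-2\langle\zeta,\pi\rangle.\tag{11}$$
Hence $\|\nabla\varphi(z)\|\ge0.9$ whenever $\varphi(z)\ge0$.

*Step 2: The gate is almost open or almost closed.* If $c\le0$, then $\partial_cf\le-M$, which is impossible. So $c>0$ and $\gamma(c)\ge2$.

Suppose that $\chi'(q)\ne0$, so $1/256<q<1/128$. If $\|r\|^2\ge q/2$, apply Lemma 3 with $\dot r=r/\|r\|$ and $\dot z=0$. Otherwise apply it with $\dot r=0$ and $\dot z=\nabla\varphi/(\lambda\|\nabla\varphi\|)$. In both cases, $\|\nabla_{x,y}q\|=\Omega(1)$.

By (8) and Appendix A, the terms of $f$ other than $-M\gamma b$ have gradient $O(\sqrt J)$ in $(x,y)$. Approximate stationarity therefore gives
$$M\gamma(c)\,|\chi'(q)|=O(\sqrt J),\tag{12}$$
with a constant independent of $M$. This also holds trivially when $\chi'(q)=0$.

Since $|\chi'|$ is bounded below where $0.01\le\chi\le0.99$, a sufficiently large $M$ forces $b<0.01$ or $b>0.99$. Using (12) and $|\partial_cq|=O(\sqrt J)$ on the support of $\chi'$, we also obtain
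$$\big|\partial_cf-M(\kappa'(c)-\gamma'(c)b)\big|\le O(J)\le M/2.\tag{13}$$

If $b>0.99$ and $c\le J+2$, then $\kappa'-\gamma'b\le-0.98$, contradicting (13). So $b>0.99$ implies $g=b>0.99$, as desired. If $b<0.01$ and $c\ge1$, then $\kappa'-\gamma'b\ge0.98$, again a contradiction. It remains to exclude $b<0.01$ with $0<c<1$.

*Step 3: The start of a stage.* Here $z=x$, $r=y$ and $\lambda=1$, and $g$ vanishes nearby. Both contributions to $\nabla_yf$ are nonnegative multiples of $y$, so $\|y\|\le0.011$.

If $\|x\|>3$, then $b$ vanishes nearby and $\|\nabla_xf\|\ge2$. So $\|x\|\le3$, and (11) gives
$$\nabla_xf=x-H+\mu(x-\zeta),\qquad \mu=-4M\gamma\chi'(q)\varphi(x)_+\ge0,$$
where the last term is omitted if $\mu=0$. Thus $x$ is within $0.01$ of the light vector $u=(H+\mu\zeta)/(1+\mu)$.

By (10), $0.69\le\|u\|\le1$ and $v(u)\ge\|u\|-0.003$. Therefore
$$\varphi(u)\le(1-\|u\|)^2-\tfrac14+0.006<-0.14.$$
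The function $\varphi$ is 6-Lipschitz on the ball of radius $2$, so $\varphi(x)<0$. Then $q=\|y\|^2<1/256$ and $b=1$, a contradiction. ∎

## Appendix C: Proof of Lemma 2, Part 2

We first work without conditioning on $\mathcal E$. Polarization, the chi-square tail bound and a union bound give
$$\Pr(\mathcal E^c)\le4e^{B/500-B^2/32}+e^{B/1000-B}.$$

*The restricted run.* Run the algorithm against the following modified oracle. Each query *adds* some vertices, as specified below. For a given query, let $R$ be the set of vertices added by the queries preceding it. Answer using (6), but keep only the vertices of $R$ in (2) and (3). If $R$ misses a level, that level's gate is zero and its decoder is omitted.

A vertex $e\in\mathcal T_t$ with $1\le t<n$ is *active* in the query if the restricted quantities satisfy $g_t>0$ and $\alpha_e(z_t)>0$. The root is always active. A query to client $k$ adds $(e,k)$ for every active $e$ with $k\in A(e)$. The output is preceded by all queries and adds nothing.

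Where $g_t$ or $\alpha_e$ vanishes, so does its gradient. Hence an answer is determined by the vectors $G_e$ of $R$ and of the vertices just added, together with the active vertices and their offsets. By induction on the level, if a leaf is added, the run traverses it.

*Step 1: Unseen vectors.* Condition on the offsets and the algorithm's random bits. Consider the $j$th query of some ES, if it occurs. The queries preceding it form an adaptive procedure that reads $G_e$ only after deciding to add $e$.

Condition also on what this procedure has read. If $e\notin R$ has $s\le K-1$ siblings in $R$, then $G_e$ is Gaussian with mean
$$\bar G_e=\frac1{s+1}\sum_{\text{siblings }e'\in R}G_{e'}\tag{14}$$
and covariance at most $2I/m$.

For each $t$ with $\|z_t\|\le2$, let $\pi_t$ be the projection of $z_t$ onto the restricted polytope. Both vectors are determined by the conditioning and have norm at most $2$. Except with conditional probability $2|\mathcal T|e^{-B^2/16}$, all such $t$ and all $e\in\mathcal T_t\setminus R$ satisfy
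$$\langle z_t,G_e-\bar G_e\rangle\le B^{-2},\qquad\langle\pi_t,G_e-\bar G_e\rangle\le B^{-2}.\tag{15}$$

The occurrence of the query is itself determined by the conditioning, and the same argument covers the output. At most $Q$ queries occur. So (15) holds throughout the run, except with probability $2Q|\mathcal T|e^{-B^2/16}$.

*Step 2: Few vertices become active.* Now condition instead on the Gaussian vectors and the random bits. Order all queries consistently with time. After each query, reveal its active vertices and their offsets.

For a vertex that has never been active, this history imposes only a lower bound on $\rho_e$. These offsets are thus conditionally independent. By memorylessness, each has density at most $B^3$. Two given such vertices have scores within $B^{-6}$ in the next query with probability at most $2B^{-3}$.

Until some query activates two new vertices on one level, each level has at most $Q$ vertices that have been active, and hence at most $QK$ added vertices. The probability that such a query ever occurs is at most $2nQ(QK)^2B^{-3}$.

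*Step 3: The restricted answers are correct.* Assume $\mathcal E$ and that neither exception above occurs. Consider a query and a stage $t$. If $\|z_t\|>2$, both the true and the restricted gates vanish nearby.

Otherwise, (14) and (15) give, for $e\in\mathcal T_t\setminus R$,
$$\langle\pi_t,G_e\rangle\le(1-1/K)/B+B^{-2}<1/B.$$
By continuity, the true and restricted projections agree near $z_t$, and so do the gates. Condition (R1) follows from Step 2.

Suppose also that $t<n$ and $g_t>0$. By (8), $z_t$ lies outside the restricted polytope, so $\Gamma=\max_{e\in R\cap\mathcal T_t}\langle z_t,G_e\rangle>1/B$. The restricted threshold is at least $\Gamma-B^{-2}-B^{-6}$. Every $e\in\mathcal T_t\setminus R$ has score at most
$$(1-1/K)\Gamma+B^{-2}\le\Gamma-999B^{-2}.$$
Thus the true and restricted decoders agree near $z_t$, and (R2) follows from Step 2.

By induction over the queries, the true and restricted runs coincide, and the output is regular.

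*Step 4: Conclusion.* If $\|\nabla f(\hat w)\|\le0.01$, then Lemma 4 and (8) give $\|z_n\|\le2$ and $v_n(z_n)>0$. The restricted distance is the same by Step 3. So some leaf has been added, and it has been traversed.

The exceptional probabilities sum to less than $0.01$. Conditioning on $\mathcal E$ proves the claim. ∎

## Appendix D: Proof of Theorems 1 and 2

Constants here may depend on $p$. We may assume $S\ge1$, so the sets $X,Y$ realizing the separation are disjoint.

Suppose that the $f_k$ have individual or mean-square smoothness $\beta_0$ and gap $\Delta_0$. Define
$$F_k(w)=100\,\epsilon s\,f_k(w/s),\qquad s=100\,\epsilon\beta_0/\beta.$$
These losses have smoothness $\beta$ in the same sense, and $\|\nabla F(w)\|\le\epsilon$ is equivalent to $\|\nabla f(w/s)\|\le0.01$. Assumption 3 holds if
$$10^4\beta_0\Delta_0\le N.\tag{16}$$

*Theorem 1.* Apply Lemma 1 to all $K$ clients, with $n=\lfloor N/(C_1\Lambda^5)\rfloor$. Then $J=O(\Lambda)$, and Lemma 2 gives $\beta_0\Delta_0=O(\Lambda^5n)$. So (16) holds for large $C_1$. The condition $n\ge24K/p$ holds for large $C$.

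By Lemma 2, an algorithm with success probability at least $1/2$ traverses a leaf with positive probability. Lemma 1 and (7) give $T\ge(pn/8)\min\{S,t_c\}$.

*Theorem 2.* Let $C_2$ be large. If $N\ge C_2K\Lambda^5$, use Theorem 1. Otherwise put
$$K'=\big\lfloor N^2/(C_2^2K\Lambda^{10})\big\rfloor\le K.$$
For large $C$, we have $K'\ge80/p$. Choose a uniformly random set $\mathcal K$ of $K'$ clients. Apply Lemma 1 to it with parameter $p/2$ and $n=\lceil48K'/p\rceil$.

Lemma 2 gives mean-square smoothness
$$\beta_0^2=O\Big(J^6+\frac{K'}K\cdot\frac{J^2K^2}{a^2}\Big)=O(J^6K/K').$$
Hence $\beta_0\Delta_0=O(\Lambda^5\sqrt{KK'})=O(N/C_2)$, and (16) holds.

By Chebyshev's inequality, both $X$ and $Y$ contain at least $pK'/2$ members of $\mathcal K$, except with probability $8/(pK')\le0.1$. So, with positive probability, this event occurs and the run traverses a leaf. Lemma 1 and (7) give $T\ge3K'\min\{S,t_c\}$. ∎

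## Appendix E: Proof of Proposition 1

Some ES covers $K_1\ge K/L$ clients. Starting from $w_0=0$, it performs $I=\lceil16N\rceil$ steps $w_{i+1}=w_i-h_i/(2\beta)$. It can obtain an exact global gradient in $2\min\{D,t_c\}$ slots.

For an arbitrary placement, take $h_i=\nabla F(w_i)$ at every step. Do the same under random placement if $K_1<I$, since then $I=O(LN^2/K)$.

Otherwise let $s=\lfloor K_1/I\rfloor$, and use an exact gradient every $s$ steps, starting at step $0$. At the other steps, let $\mathcal U$ be the set of clients sampled so far, and let $\mathcal B$ be the next $s$ clients of this ES in a fixed order of positions. With $\delta_k=\nabla F_k(w_i)-\nabla F_k(w_{i-1})$, set
$$h_i=h_{i-1}+\frac1K\sum_{k\in\mathcal U}\delta_k+\frac{K-|\mathcal U|}{Ks}\sum_{k\in\mathcal B}\delta_k.$$

Global gradients do not depend on the placement. Given the past, $\mathcal B$ is therefore a uniform $s$-subset of $[K]\setminus\mathcal U$. The increment is unbiased, and by Assumption 2 its variance is at most $\beta^2\|w_i-w_{i-1}\|^2/s$. The error is reset every $s$ steps, so
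$$\sum_{i<I}\mathbb E\|h_i-\nabla F(w_i)\|^2\le\beta^2\sum_{i<I}\mathbb E\|w_{i+1}-w_i\|^2.$$
This inequality is trivial when all gradients are exact.

Since $F$ is $\beta$-smooth,
$$F(w_{i+1})\le F(w_i)-\frac{\|\nabla F(w_i)\|^2}{4\beta}-\frac\beta2\|w_{i+1}-w_i\|^2+\frac{\|h_i-\nabla F(w_i)\|^2}{4\beta}.$$
Summing gives $\sum_{i<I}\mathbb E\|\nabla F(w_i)\|^2\le4\beta\Delta$. By Markov's inequality, a uniformly chosen iterate succeeds with probability at least $3/4$.

The method makes $O(KI)$ queries. With sampling, it uses $\lceil I/s\rceil=O(1+LN^2/K)$ global gradients. ∎
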